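# The loss landscape of deep ResNets is a path space: mode connectivity at every width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the topology of the training loss of deep Residual Neural Networks (ResNets). Trained networks are observed to be joined by paths of low loss, but existing proofs require wide layers or dropout-stable solutions, and they say little beyond connectedness. We determine the homotopy type of every sublevel set for infinitely deep ResNets of any width, from one neuron per layer to the mean-field limit. For $N$ inputs in dimension $d\ge2$, the parameter set is homotopy equivalent, through maps that preserve the outputs, to the space of collision-free motions of $N$ points in $\mathbb R^d$. Width therefore has no effect on the topology. For $d\ge3$, all strict sublevel sets of a convex loss are connected. For $d=2$, the components of the set of interpolating networks are indexed by pure braids. The topology changes exactly at an explicit finite set of levels, which for the square loss are the clustering costs of the labels. We then prove mode connectivity at finite depth $L$ and width $m$, for $d\geq 3$ and bounded weights, with a barrier $O(\lceil N/m\rceil/L)$. Finally, we show that weight decay and entropic regularization can create spurious valleys in every dimension $d\ge 2$, even at infinite width.

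*Keywords:* residual neural networks, loss landscape, mode connectivity, configuration spaces, mean-field models.

## 1 Introduction

The training loss of a neural network is not convex, yet its minimizers do not appear to lie in separate basins. Independently trained networks are joined by curves of nearly constant loss [Gar18, Dra18], a phenomenon called *mode connectivity*. It has even been conjectured that trained solutions form a convex set [Ent22] or a star-shaped set [Son24], up to permutations of the neurons. The underlying mathematical problem, raised by Freeman and Bruna [FB17], is to describe the topology of the sublevel sets of the loss. For nonlinear networks, the available answers rely on redundancy among the neurons of a layer.

We focus on *Residual Neural Networks* [He16], whose layers are usually much narrower than the number of samples. Two questions have, to our knowledge, remained open. Can depth alone produce mode connectivity, at a width that stays fixed as the sample grows? And what is the topology of the low-loss region of such a network? We answer the first at finite depth and the second in the limit of infinite depth.

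**Notations.** A configuration is a tuple $Z=(z_1,\dots,z_N)\in(\mathbb R^d)^N$, with norm $\max_i|z_i|$. It is *collision-free* if its points are distinct, and $\mathcal C$ is the set of collision-free configurations. Throughout, $N,d\ge2$. We write $\mathcal P_2$ for the probability measures with finite second moment and $W_2$ for the Wasserstein distance. A space is *$k$-connected* if it is path-connected and its homotopy groups $\pi_1,\dots,\pi_k$ vanish.

### 1.1 Residual layers of arbitrary width

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ is $K$-Lipschitz and not affine.

This is assumed everywhere, and it covers ReLU, GELU and tanh. A *neuron* is a triple $\omega=(u,w,b)\in\mathbb R^{2d+1}$, with *outer weight* $u$ and *feature* $(w,b)$. A distribution of neurons $\nu\in\mathcal P_2(\mathbb R^{2d+1})$ defines the residual
$$F_\nu(x)=\int u\,\sigma(w\cdot x+b)\,d\nu(u,w,b).$$
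We write $|\nu|^2=\int|\omega|^2d\nu$. The *layer space* $(\mathcal W,\mathrm{dist})$ is any one of the following.

- **Width $m$.** Tuples of $m$ neurons, acting through their empirical measure, with $\mathrm{dist}^2=\frac1m\sum_j|\omega_j-\omega_j'|^2$.
- **Width $m$ modulo permutations.** Empirical measures of $m$ neurons, with the distance $W_2$.
- **Infinite width.** The space $\mathcal P_2(\mathbb R^{2d+1})$, with the distance $W_2$.

Each contains the layers of width one, as the layers whose neurons are all equal.

### 1.2 ResNets of infinite and finite depth

**Definition 1.** The parameter set is $\Theta=L^2([0,1];\mathcal W)$, with distance and energy
$$D(\theta,\theta')^2=\int_0^1\mathrm{dist}(\theta(s),\theta'(s))^2ds,\qquad E(\theta)=\int_0^1|\theta(s)|^2ds .$$
The *flow* of $\theta$ is the solution of $\partial_s\Phi^\theta_s(x)=F_{\theta(s)}(\Phi_s^\theta(x))$ with $\Phi^\theta_0(x)=x$.

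At finite width this is a neural ODE [Che18]. At infinite width, $D$ is the conditional optimal transport metric used by Barboni, Peyré and Vialard [BPV24].

**Finite depth.** A ResNet of depth $L$ and width $m$ iterates $x\mapsto x+\frac1LF_{\theta_l}(x)$ for $l=1,\dots,L$. Its parameter set is the Euclidean space $\Theta_{L,m}$, on which $D$ and $E$ are defined by viewing $\theta$ as a step function. Its flow $\Phi_s^\theta$ is the piecewise linear interpolation of the iterates. We say that $\theta$ is *$B$-bounded* if $|\theta_l|\le B$ for all $l$, and we set
$$\Theta_{L,m}^{\rm inv}=\{\theta\in\Theta_{L,m}:\ K|\theta_l|^2<2L\text{ for all }l\}.$$
This convex set contains all $B$-bounded parameters once $L>KB^2/2$.

We will use the following estimates, whose infinite-depth version is in [BPV24].

**Lemma 1 (Regularity of the flow).** *On $\Theta$ and on $\Theta^{\rm inv}_{L,m}$, each $\Phi_s^\theta$ is injective and $e^{KE(\theta)/2}$-Lipschitz. If $E(\theta),E(\theta')$ and $|x|$ are at most $R$, then*
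$$\sup_s|\Phi_s^\theta(x)-\Phi^{\theta'}_s(x)|\le C(R,\sigma)\,D(\theta,\theta').$$

*Proof.* We have $\mathrm{Lip}(F_\nu)\le K|\nu|^2/2$ and $|F_\nu(x)|\le C(1+|\nu|^2)(1+|x|)$. Integrating against a coupling gives
$$|F_\nu(x)-F_{\nu'}(x)|\le C(1+|x|)(1+|\nu|+|\nu'|)\,\mathrm{dist}(\nu,\nu').$$
Carathéodory's theorem gives existence and uniqueness in both time directions, hence injectivity. At finite depth, injectivity holds because each residual is a contraction. Both estimates follow from the Grönwall and Cauchy–Schwarz inequalities. ∎

### 1.3 Supervised learning problem

We fix distinct inputs $X=(x_1,\dots,x_N)\in\mathcal C$. The *trajectory* and the *output* of $\theta$ are
$$T(\theta):s\mapsto(\Phi_s^\theta(x_i))_{i\le N},\qquad \mathrm{Out}(\theta)=T(\theta)(1).$$
The risk is $\mathcal L(\theta)=\ell(\mathrm{Out}(\theta))$, where $\ell:(\mathbb R^d)^N\to\mathbb R_+$ is convex. Examples are the square loss $\ell(Z)=\frac1{2N}\sum_i|z_i-y_i|^2$ and the cross-entropy after a fixed linear readout. Our aim is to describe the sets $\{\mathcal L<c\}$ and the set of minimizers.

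### 1.4 Related works and contributions

**Mode connectivity.** For one hidden layer, barriers decay with the width [FB17, Bat26], and spurious valleys disappear at width $N$ [VBB19]. For deep pyramidal networks, Nguyen [Ngu19, Ngu21] proves that sublevel sets are connected when the first layer has width $N+1$. Other results assume dropout stability [Kud19], derive it for wide trained networks [SM20], or use two layers of width of order $\sqrt N$ with a condition on the features [NBM21]. None gives a vanishing barrier at fixed width for arbitrary $N$ and arbitrary bounded solutions.

**Topology beyond connectedness.** The set of minimizers is generically a manifold [Coo21]. Upper bounds on Betti numbers of sublevel sets are known [Buc24], and components have been counted for linear networks [Zha25]. We know of no earlier determination of the homotopy type for a deep nonlinear model on arbitrary data.

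**Regularized mean-field models.** For shallow networks of infinite width, the regularized objective is convex in the measure. This underlies the global convergence results of [CB18, MMN18]. For ResNets, Lu et al. [Lu20] rule out spurious local minima of the *unregularized* risk. With regularization, convergence is known to a critical point [Iso23], under strong regularization [JSS19], or locally for generic data [DD25]. These works leave open whether the weakly regularized landscape is benign.

**Control theory.** Controllability results for neural ODEs show that interpolating parameters exist [LLS23, RZ23]. In nonholonomic control, endpoint maps are known to be fibrations [Sar91, BL17], and Dominy and Rabitz [DR12] used this to describe level sets in quantum control. Section 2 follows their strategy of appending a short corrective control. Their theorems concern smooth vector fields, and we give a direct construction that allows ReLU and measure-valued layers. Section 4 uses additive coupling layers [DKB15] and the familiar device of alternating between two groups of neurons [Ngu19, Kud19].

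**Contributions.** Theorem 1 identifies the landscape of an infinitely deep ResNet, at any width, with a space of paths in $\mathcal C$. Theorem 2 finds every level at which the topology changes and computes the homotopy groups up to degree $d-2$. In particular, the set of solutions is not star-shaped modulo permutations at any width (Corollary 2). Theorem 3 proves mode connectivity at finite depth for $d\ge3$, even with one neuron per layer. Theorem 4 shows that the weakly regularized landscape is not benign.

## 2 Homotopy structure of the parameter set

We show here that outputs can be steered continuously, and deduce that a parameter carries the same topological information as its trajectory.

### 2.1 Local steering of the outputs

**Lemma 2.** *If $z_1,\dots,z_N$ are distinct points of a subspace $V\subset\mathbb R^d$, there are $N$ features $(w_j,b_j)\in V\times\mathbb R$ such that the matrix $(\sigma(w_j\cdot z_i+b_j))_{i,j}$ is invertible.*

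*Proof.* Since $\sigma$ is continuous and not a polynomial, the functions $x\mapsto\sigma(w\cdot x+b)$ span a dense subspace of the continuous functions on any compact subset of $V$ [Les93]. Their values at $z_1,\dots,z_N$ therefore span $\mathbb R^N$. ∎

Call a finite family of neurons a *shear* if all its outer weights are orthogonal to all its vectors $w_j$. These neurons do not modify the coordinates that they read. Applied simultaneously or one after another, by Euler steps or by flows over unit time, they produce exactly the map
$$x\mapsto x+\sum_ju_j\sigma(w_j\cdot x+b_j).\tag{1}$$

**Proposition 1.** *Every $Z^\circ\in\mathcal C$ has an open neighborhood $U\subset\mathcal C$ and a continuous map $S:\mathrm{Out}^{-1}(U)\times U\to\Theta$ such that*
$$\mathrm{Out}(S(\theta,Z))=Z,\qquad S(\theta,\mathrm{Out}(\theta))=\theta .$$

*Proof.* **Part 1: Construction.** Choose orthonormal vectors $e_1,e_2$ such that, for $k=1,2$, the numbers $e_k\cdot z_i^\circ$ are distinct. A generic pair has this property. Lemma 2 gives $N$ features with $w_j\in\mathbb Re_k$ whose matrix $M_k(Z)$ is invertible at $Z^\circ$. Let $U$ be the open set on which $M_1$ and $M_2$ are both invertible. Equal points give equal rows, so $U\subset\mathcal C$.

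We move $Z'=\mathrm{Out}(\theta)$ to $Z$ with two shears. The first uses the features along $e_2$ and outer weights in $\mathbb Re_1$. Solving a linear system with matrix $M_2(Z')$, we make it replace the $e_1$-coordinates of $Z'$ by those of $Z$. The second uses the features along $e_1$ and outer weights in $e_1^\perp$. Its matrix is now $M_1(Z)$, so it can correct all remaining coordinates. The resulting weights $\mathbf u=(u_1,\dots,u_{2N})$ depend continuously on $(Z',Z)$ and vanish when $Z'=Z$.

Put $a=\max_j|u_j|$ and $\tau=\frac a{2N(1+a)}$. Define $\theta\star\mathbf u$ as follows. On $[0,\frac1{1+a}]$ it is $s\mapsto\theta((1+a)s)$, with outer weights multiplied by $1+a$. It then runs the neurons $(u_j/\tau,w_j,b_j)$ in order, each for time $\tau$. When $a=0$ it equals $\theta$. The first piece has output $Z'$, so $S(\theta,Z)=\theta\star\mathbf u$ satisfies both identities.

**Part 2: Continuity.** The appended piece has energy
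$$\sum_j\Big(\frac{|u_j|^2}{\tau}+\tau(|w_j|^2+b_j^2)\Big)=O(a)\quad\text{as }a\to0.$$
Together with dominated convergence, this shows that $\mathbf u\mapsto\theta\star\mathbf u$ is continuous when $\theta$ is a step function. Moreover,
$$D(\theta\star\mathbf u,\theta'\star\mathbf u)\le\sqrt{1+a}\,D(\theta,\theta').$$
Step functions are dense in $\Theta$ because $\mathcal W$ is separable. Hence $\star$ is jointly continuous. ∎

### 2.2 Equivalence with a path space

For $A\subset\mathcal C$, let $\mathrm{Path}(A)$ be the space of continuous paths in $\mathcal C$ that start at $X$ and end in $A$, with the uniform topology. By Lemma 1, $T:\Theta\to\mathrm{Path}(\mathcal C)$ is continuous.

A *fibration* is a map with the homotopy lifting property for all spaces. We use two classical theorems [May99, Ch. 7].

- *Hurewicz.* A map to a metrizable space is a fibration if it is one over each set of an open cover.
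- *Dold.* Let $p:E\to B$ and $p':E'\to B$ be fibrations, and let $f:E\to E'$ be a homotopy equivalence with $p'f=p$. Then the homotopy inverse of $f$ and both homotopies can be chosen to commute with the projections.

**Theorem 1.** *For every layer space, $T:\Theta\to\mathrm{Path}(\mathcal C)$ is a homotopy equivalence whose inverse and homotopies preserve the output. In particular, for every $A\subset\mathcal C$ it restricts to a homotopy equivalence*
$$\mathrm{Out}^{-1}(A)\simeq\mathrm{Path}(A).$$

*Proof.* Let $U$ be as in Proposition 1. If $H_t$ is a homotopy with values in $U$ and $h$ lifts $H_0$, then $S(h,H_t)$ lifts $H_t$ and starts at $h$. By Hurewicz's theorem, $\mathrm{Out}:\Theta\to\mathcal C$ is a fibration. The endpoint map $\mathrm{Path}(\mathcal C)\to\mathcal C$ is the standard path fibration, and $T$ commutes with these two projections.

Both total spaces are contractible: scale all weights to zero in $\Theta$, and shrink each path to its starting point. Thus $T$ is a homotopy equivalence, and Dold's theorem concludes. ∎

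**Corollary 1 (Interpolating networks).** *For the square loss with distinct labels, $\{\mathcal L=0\}$ is homotopy equivalent to the loop space of $\mathcal C$, at every width.*

1. *If $d=2$, its components are contractible and in bijection with the pure braid group on $N$ strands.*
2. *If $d\ge3$, it is connected, and its Betti numbers satisfy*
$$\sum_{k\geq 0}\beta_kt^k=\prod_{j=1}^{N-1}\frac1{1-j\,t^{d-2}} .$$

*Proof.* Apply Theorem 1 with $A=\{(y_1,\dots,y_N)\}$. Since $\mathcal C$ is path-connected, $\mathrm{Path}(A)$ is equivalent to its loop space. For $d=2$, the space $\mathcal C$ is aspherical and its fundamental group is the pure braid group. For $d\ge3$, its loop space is connected and has the displayed Poincaré series [FH01, CG02]. ∎

## 3 Topology of the sublevel sets

We now follow the topology as the level increases. The relevant levels are the costs of giving the same output to several inputs.

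### 3.1 Transition levels

For a partition $\mathfrak p$ of $\{1,\dots,N\}$, let $\Delta_{\mathfrak p}$ be the subspace of configurations that are constant on each block, and set
$$c(\mathfrak p)=\inf_{\Delta_{\mathfrak p}}\ell .$$
We write $\Delta_{ij}$ and $c_{ij}$ when only $i$ and $j$ are merged. We write $c_{\rm const}$ when all indices are merged, so $c_{\rm const}$ is the risk of the best constant predictor. For the square loss, $c(\mathfrak p)$ is the $k$-means cost of the partition of the labels divided by $2N$, and $c_{ij}=|y_i-y_j|^2/(4N)$.

**Theorem 2.** *Let $\inf\ell<c<c'\le\infty$, and let $q(c)$ be the number of pairs $i<j$ with $c_{ij}\ge c$. The following hold in $\Theta$, for every layer space.*

1. *The inclusion $\{\mathcal L<c\}\subset\{\mathcal L<c'\}$ is a homotopy equivalence if and only if no $c(\mathfrak p)$ lies in $[c,c')$. In particular, $\{\mathcal L<c\}$ is contractible if and only if $c>c_{\rm const}$.*
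2. *If $d\ge3$, then $\{\mathcal L<c\}$ is $(d-3)$-connected and $\pi_{d-2}(\{\mathcal L<c\})\cong\mathbb Z^{q(c)}$.*
3. *If $d=2$ and $q(c)\ge1$, then $\{\mathcal L<c\}$ has infinitely many components.*

*Proof.* Let $O=\{\ell<c\}$ and $O'=\{\ell<c'\}$, which are open and convex. Put $A=O\cap\mathcal C$ and $A'=O'\cap\mathcal C$. The sets $A$, $A'$ and $\mathcal C$ are complements of finitely many subspaces of codimension $d$ in open convex sets. By general position they are $(d-2)$-connected.

By Theorem 1 we may replace the sublevel sets by $\mathrm{Path}(A)\subset\mathrm{Path}(A')$. These are open subsets of an affine Banach space, so weak equivalences between them are homotopy equivalences [Pal66]. The endpoint fibration identifies the relative homotopy sets of this pair with those of $(A',A)$. For item 1, it therefore suffices to decide when $A\subset A'$ is a weak equivalence.

**Part 1: No transition between the levels.** Suppose that no $c(\mathfrak p)$ lies in $[c,c')$. For each $\mathfrak p$ such that $\Delta_{\mathfrak p}$ meets $O'$, choose $Y_{\mathfrak p}\in\Delta_{\mathfrak p}\cap O$. Let $c_0=\max_{\mathfrak p}\ell(Y_{\mathfrak p})<c$. For these partitions, the open sets
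$$O'_{\mathfrak p}=\{Z\in O':z_i\ne z_j\text{ whenever }i,j\text{ lie in different blocks of }\mathfrak p\}$$
cover $O'$. Take a smooth subordinate partition of unity $(\chi_{\mathfrak p})$ and consider
$$\dot Z=\sum_{\mathfrak p}\chi_{\mathfrak p}(Z)\,Y_{\mathfrak p}-Z .$$
A solution has the form $Z(t)=e^{-t}Z(0)+(1-e^{-t})\bar Y(t)$, with $\bar Y(t)$ in the convex hull of the $Y_{\mathfrak p}$. It therefore exists for all $t\ge0$, and
$$\ell(Z(t))\le e^{-t}\ell(Z(0))+(1-e^{-t})c_0.$$

If $z_i=z_j$, every $\mathfrak p$ with $\chi_{\mathfrak p}(Z)>0$ merges $i$ and $j$. The vector field is thus tangent to each $\Delta_{ij}$, and by uniqueness its flow creates no collision. This flow preserves $A$ and $A'$, and it carries every compact subset of $A'$ into $A$. The inclusion is a weak equivalence.

**Part 2: A transition at each level.** Suppose $c\le c(\mathfrak p)<c'$. Choose a root in each block, let $r(i)$ be the root of the block of $i$, and let $I$ be the set of non-roots. It is nonempty because $c>\inf\ell$. Define
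$$G_{\mathfrak p}:\mathcal C\to(\mathbb S^{d-1})^I,\qquad G_{\mathfrak p}(Z)=\Big(\frac{z_i-z_{r(i)}}{|z_i-z_{r(i)}|}\Big)_{i\in I}.$$

The image of $O$ under $Z\mapsto(z_i-z_{r(i)})_{i\in I}$ is open, convex and does not contain $0$. Hence there are vectors $v_i$ with $\sum_iv_i\cdot(z_i-z_{r(i)})>0$ on $O$. On $A$, the map $G_{\mathfrak p}$ therefore misses every $\xi$ such that $v_i\cdot\xi_i\le0$ for all $i$. As it is not onto, it pulls the top cohomology class back to zero on $A$.

Now choose $Z\in\Delta_{\mathfrak p}\cap O'$ with distinct roots. For small $\eta>0$, replacing each $z_i$, $i\in I$, by $z_{r(i)}+i\eta\,\xi_i$ defines a map
$$\varsigma_{\mathfrak p}:(\mathbb S^{d-1})^I\to A'\quad\text{with}\quad G_{\mathfrak p}\circ\varsigma_{\mathfrak p}=\mathrm{id}.$$
The same class is thus nonzero on $A'$, so $A\subset A'$ is not a weak equivalence. Taking $c'=\infty$ gives the statement on contractibility, since $c_{\rm const}$ is the largest level.

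**Part 3: Homotopy groups in low degree.** We have $\pi_k(\mathrm{Path}(A))\cong\pi_{k+1}(\mathcal C,A)$. Let $d\ge3$. The exact sequence of the pair shows that this vanishes for $k\le d-3$. For $k=d-2$ it is the cokernel of $\pi_{d-1}(A)\to\pi_{d-1}(\mathcal C)$.

The degrees of the maps $G_{ij}$ identify $\pi_{d-1}(\mathcal C)$ with $\mathbb Z^{N(N-1)/2}$ [FH01]. If $c_{ij}\ge c$, Part 2 shows that $G_{ij}$ has degree zero on every sphere in $A$. If $c_{ij}<c$, the sphere $\varsigma_{ij}$ can be built inside $A$. It has degree $\pm1$ for $G_{ij}$ and degree zero for the other pairs, whose directions are nearly constant on it. The cokernel is therefore $\mathbb Z^{q(c)}$.

For $d=2$, the same degrees give a surjection $\pi_1(\mathcal C)\to\mathbb Z^{q(c)}$ that vanishes on the image of $\pi_1(A)$. The components of $\mathrm{Path}(A)$ are the cosets of this image, which proves item 3. ∎

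### 3.2 Consequences for linear interpolation

Two networks are interpolated by matching their neurons in each layer and moving matched neurons along segments. No network is a center of the solution set for this operation.

**Corollary 2 (No star center).** *Let $c=\max_{i<j}c_{ij}$, and let $Y\in\mathcal C$ satisfy $\ell(Y)<c$. There is a compact set $\mathcal K$ of width-one parameters, all with output $Y$, with the following property. For every layer space and every $\theta^*\in\Theta$, there is $\theta\in\mathcal K$ such that the interpolation from $\theta^*$ to $\theta$ reaches risk at least $c$, for every matching.*

*Proof.* We have $q(c)\geq1$. Part 3 above gives a class in $\pi_{d-1}(\mathcal C)\cong\pi_{d-2}(\mathrm{Path}(\{Y\}))$ whose image in $\pi_{d-2}(\mathrm{Path}(A))$ is nontrivial. By Theorem 1 it is represented by a $(d-2)$-sphere of width-one parameters with output $Y$. Let $\mathcal K$ be the image of this sphere.

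All neurons in a layer of $\theta\in\mathcal K$ coincide. The interpolation with $\theta^*$ is thus independent of the matching and continuous in $\theta$. If all these interpolations stayed in $\{\mathcal L<c\}$, their trajectories would contract the sphere in $\mathrm{Path}(A)$, a contradiction. ∎

**Remark 1 (Independent runs in the plane).** Take $d=N=2$, $x_1=-x_2=e_1$, $y_i=-x_i$ and the square loss. If $\mathcal L<\frac12$, then $e_1\cdot(z_1-z_2)<0$ at the output. The total angle turned by $z_1-z_2$ is then nonzero, so its sign is constant on components of $\{\mathcal L<\frac12\}$. Reflection across $\mathbb Re_1$ preserves the risk and reverses this sign.

Consider any training procedure whose law is invariant under that reflection, such as gradient descent from an isotropic initialization. Given that two independent runs both reach risk below $\frac12$, they have opposite signs with probability $\frac12$. Every path between them then reaches risk $\frac12=c_{\rm const}$. This holds in $\Theta$ and in $\Theta^{\rm inv}_{L,m}$, at any width.

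## 4 Mode connectivity at finite depth

We now turn to finite networks. Call a path of parameters *$\varepsilon$-straight* if its outputs stay within $\varepsilon$ of the segment joining the outputs of its endpoints. By convexity, the risk along such a path exceeds the larger endpoint risk by at most $\varepsilon$ times the local Lipschitz constant of $\ell$. Between two zeros of the square loss, the risk is at most $\varepsilon^2/2$.

### 4.1 Connectivity for $d\ge3$

**Theorem 3.** *Let $d\ge3$, $m\ge1$ and $L\ge n:=5\lceil N/m\rceil$. The following hold in $\Theta_{L,m}$.*

1. *Any two parameters whose last $n$ layers have zero outer weights are joined by an $\varepsilon$-straight path, for every $\varepsilon>0$.*
2. *Any two $B$-bounded parameters are joined by a $(Cn/L)$-straight path, where $C$ depends only on $B$, $\sigma$ and $\max_i|x_i|$.*
3. *For all $B,\varepsilon>0$ there are $B'$ and $L_0$, depending only on $B,\varepsilon,\sigma,X$, such that for $L\ge L_0$ any two $B$-bounded parameters are joined by an $\varepsilon$-straight path of $B'$-bounded parameters.*

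The last layers will compensate for a deformation of all the others. For a unit vector $e$, let $Q$ be the orthogonal projection onto $e^\perp$. Call $Z$ *$e$-separated* if the points $Qz_i$ are distinct.

**Lemma 3.** *Let $Z,Y:[0,1]\to\mathcal C$ be continuous paths of $e$-separated configurations with the same endpoints, extended by constants to $[-1,2]$. There is a continuous path, indexed by $t\in[-1,2]$, of three shears with $2N$, $N$ and $2N$ neurons whose composition sends $Z(t)$ to $Y(t)$. Their outer weights vanish at $t=-1$ and $t=2$. The neurons can be bounded uniformly over all such pairs of paths in a neighborhood of $(Z,Y)$.*

*Proof.* Let $h_i(t)$ equal $i$ on $[0,1]$ and be affine on the two remaining intervals, with $h_i(-1)=e\cdot z_i(0)$ and $h_i(2)=e\cdot z_i(1)$. The shears will act on the $i$-th point as follows.

| Shear | Reads | Adds |
|---|---|---|
| first | $Qz_i$ | $(h_i-e\cdot z_i)e$ |
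| second | $h_ie$ | $Qy_i-Qz_i$ |
| third | $Qy_i$ | $(e\cdot y_i-h_i)e$ |

Their composition sends $z_i$ to $y_i$. For the second shear, fix features given by Lemma 2 at the points $e,2e,\dots,Ne$ and solve for the outer weights. These vanish outside $(0,1)$, so the values of $h$ there do not matter.

For the first shear, let $v(t)$ be the required displacements. By Lemma 2 and compactness, there are an integer $J$ and families $f_0,\dots,f_J$ of $N$ features in $e^\perp\times\mathbb R$ such that the matrix $M_k(t)$ of $f_k$ at $QZ(t)$ is invertible for $|t-t_k|\le3/J$, where $t_k=-1+3k/J$. Take a continuous partition of unity with $\chi_k$ supported in $\{|t-t_k|\le2/J\}$.

Split the $2N$ neurons into two halves. On the support of $\chi_k$, half number $k\bmod2$ has features $f_k$ and outer weights $\chi_k(t)M_k(t)^{-1}v(t)$. In the gap between the supports of $\chi_k$ and $\chi_{k+2}$, its outer weights are zero and its features move linearly from $f_k$ to $f_{k+2}$. The total displacement is $v(t)$.

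The third shear is built in the same way. The same features and partitions of unity work for nearby paths, which gives the uniform bound. ∎

*Proof of Theorem 3.* **Part 1: Item 1.** Choose $e$ such that $X$ is $e$-separated. Consider a layer with an $e$-separated input $Z$. The projected outputs of $z_i$ and $z_j$ coincide when
$$Q(z_i-z_j)+\frac1{mL}\sum_{k=1}^m\big(\sigma(w_k\cdot z_i+b_k)-\sigma(w_k\cdot z_j+b_k)\big)Qu_k=0 .$$
In the outer weights, this equation has either no solution or an affine space of solutions of codimension $d-1\ge2$. The outer weights that give an $e$-separated output thus form an open, dense, path-connected set containing $0$.

Call the first $L-n$ layers the *head*. After an arbitrarily small perturbation of both heads, all their intermediate configurations are $e$-separated. Switch off the layers of the first head from last to first, moving each set of outer weights to $0$ inside the set just described. Then move the features to those of the second head, and switch its layers on in the opposite order. The output $Z(t)$ of the head stays $e$-separated throughout.

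The open $\varepsilon/2$-neighborhood of the segment $[Z(0),Z(1)]$ is convex. It remains path-connected after removing subspaces of codimension $d-1$, so it contains an $e$-separated path $Y$ from $Z(0)$ to $Z(1)$. The shears of Lemma 3 fit into $2\lceil2N/m\rceil+\lceil N/m\rceil\le n$ layers, with outer weights multiplied by $mL$. By (1), the whole network then has output $Y(t)$. At both ends these layers have zero outer weights, so their features can be moved freely to the prescribed values.

**Part 2: Item 2.** Scale the outer weights of the last $n$ layers linearly to zero. Trajectories of $B$-bounded networks are bounded, and each layer moves a point by $O(1/L)$. The output therefore changes by $O(n/L)$, and item 1 applies.

**Part 3: Item 3.** Scale to zero the outer weights of the last $\lfloor\beta L\rfloor$ layers, with $\beta>0$ so small that the outputs move by at most $\varepsilon/4$. For $L\ge KB^2$, each layer multiplies distances by at least $1-KB^2/(2L)\geq e^{-KB^2/L}$. All trajectories thus belong to a compact set $\Gamma$ of uniformly Lipschitz paths in $\mathcal C$, independent of $L$ and $m$.

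Let $\gamma,\gamma'\in\Gamma$ be the trajectories of the two truncated networks. Deform the remaining layers as in Part 1, now scaling each set of outer weights linearly. This keeps them $B$-bounded, and $Z(t)$ follows $\gamma$ backward, pauses at $X$, and follows $\gamma'$.

The directions of the differences $z_i(t)-z_j(t)$ trace finitely many Lipschitz curves in $\mathbb S^{d-1}$. These have measure zero because $d\ge3$, so $Z$ is $e$-separated for some $e$. Choose an $e$-separated path $Y$ within $\varepsilon/4$ of $[Z(0),Z(1)]$ and apply Lemma 3.

This construction of the shears makes sense for every pair in $\Gamma^2$. For nearby pairs we keep $e$ and adjust $Y$ by the affine interpolation of the changes in its endpoints. By compactness of $\Gamma^2$, the $5N$ neurons are bounded uniformly. Finally, copy each of them into every slot of $k=\lfloor\beta L/(5N)\rfloor$ consecutive layers, with its outer weight multiplied by $L/k$. By (1) the output is still $Y(t)$, and $L/k\le10N/\beta$ for large $L$. ∎

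### 4.2 Persistence of the obstructions

The obstructions of Section 3 also appear at finite depth. In particular, item 3 of Theorem 3 is false for $d=2$.

**Proposition 2.** *Let $\mathcal K\subset\{\mathcal L<c\}$ be a compact set of width-one parameters, and let $A=\{\ell<c\}\cap\mathcal C$. Let $\theta^L$ be the depth-$L$ network obtained by averaging $\theta$ over intervals of length $1/L$. For large $L$ and all $m$, we have $\theta^L\in\Theta^{\rm inv}_{L,m}$, and the maps $\theta\mapsto T(\theta^L)$ and $\theta\mapsto T(\theta)$ from $\mathcal K$ to $\mathrm{Path}(A)$ are homotopic. Moreover, $T(\theta^L)\to T(\theta)$ uniformly on $\mathcal K$.*

*Proof.* By compactness, $\theta^L\to\theta$ in $L^2$ uniformly on $\mathcal K$, and
$$\eta_L=\sup_{\theta\in\mathcal K}\max_l\int_{(l-1)/L}^{l/L}(1+|\theta(s)|^2)\,ds\longrightarrow0.$$
By Jensen's inequality $|\theta_l^L|^2\le\eta_LL$. Hence $\theta^L\in\Theta^{\rm inv}_{L,m}$ for large $L$, and each layer moves the data by $O(\eta_L)$.

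By Grönwall's inequality, $T(\theta^L)$ is within $O(\eta_L)$ of the ODE trajectory of the step function $\theta^L$. Lemma 1 then gives uniform convergence. As $T(\mathcal K)$ is compact and $\mathrm{Path}(A)$ is open, the straight-line homotopy stays in $\mathrm{Path}(A)$ for large $L$. ∎

The map $T$ is continuous on the convex set $\Theta^{\rm inv}_{L,m}$. Corollary 2 therefore holds on that set for large $L$, uniformly in $m$, with outputs tending to $Y$. Likewise, if $d=2$ and $q(c)\ge1$, the number of components of $\{\mathcal L<c\}\cap\Theta^{\rm inv}_{L,m}$ tends to infinity with $L$.

## 5 Spurious valleys of the regularized risk

For $d\ge3$ the sublevel sets are connected, but connecting paths may need large weights. We show that regularization turns this into a trap, even when the target is the identity. For a distribution $\rho\in\mathcal P_2(\mathbb R^d)$, consider
$$J_\lambda(\theta)=\frac12\int|\Phi_1^\theta(x)-x|^2d\rho(x)+\lambda\mathcal R(\theta),$$
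with one of the following penalties.

- **Weight decay.** $\mathcal R=E/2$, on $\Theta$ at any width, or on $\Theta^{\rm inv}_{L,m}$ with $L\ge\max(24,1200K)$. We set $\theta^\circ=0$.
- **Entropy.** $\mathcal R(\theta)=\int_0^1\mathrm{KL}(\theta(s)\,|\,\mathcal N(0,I))\,ds$, at infinite width. We set $\theta^\circ\equiv\mathcal N(0,I)$.

In both cases $\theta^\circ$ has the identity flow, so $\min J_\lambda=J_\lambda(\theta^\circ)=0$. Moreover,
$$D(\theta,\theta^\circ)^2\le2\mathcal R(\theta),\tag{2}$$
which for the entropy is Talagrand's inequality [Tal96].

**Assumption 2.** The activation satisfies $\sigma(t)-\sigma(-t)=t$.

This holds for ReLU, GELU, Swish and softplus.

**Theorem 4.** *Let $d\ge2$ and suppose Assumption 2. There are $\kappa,M_0>0$ depending only on $d,\sigma$, and for each $M>M_0$ a radius $\delta=\delta(M,d,\sigma)>0$, with the following property. Suppose that $\rho$ gives mass at least $p>0$ to every ball of radius $\delta$ centered on the unit sphere, and let $0<\lambda\le p/(32M)$. Then $\{J_\lambda<M\lambda\}$ has a path component $\mathcal V$ such that*
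$$\kappa\lambda\le\inf_{\mathcal V}J_\lambda\le M_0\lambda .$$

For every $M$, the condition on $\rho$ holds for Gaussian data, and with high probability for a sufficiently large Gaussian sample. No continuous curve that starts in $\mathcal V$ and decreases $J_\lambda$ can approach the minimum value. The constants do not depend on the width.

*Proof.* **Part 1: An invariant.** Let $J_\lambda(\theta)<M\lambda$. By (2), $\sqrt{E(\theta)}\le\sqrt{2d+1}+\sqrt{2M}$. By Lemma 1, $\Phi_1^\theta$ is then $\Lambda$-Lipschitz for some $\Lambda=\Lambda(M,d,\sigma)$. Put $\delta=\frac1{4(\Lambda+1)}$.

Suppose that $|\Phi_1^\theta(\xi)-\xi|\ge\frac12$ for some unit vector $\xi$. The error is then at least $\frac14$ on the ball of radius $\delta$ around $\xi$, so $J_\lambda(\theta)\ge p/32\ge M\lambda$, a contradiction. Hence $|\Phi_1^\theta(\xi)-\xi|<\frac12$ on the unit sphere.

For $s\in[0,1]$, set
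$$G_s^\theta(\xi)=\tfrac12\big(\Phi^\theta_s(\xi)-\Phi_s^\theta(-\xi)\big),$$
which is nonzero by injectivity. For $s\in[1,2]$, interpolate linearly from $G_1^\theta(\xi)$ back to $\xi=G_0^\theta(\xi)$. This also avoids zero, so we obtain a map
$$G^\theta:\mathbb S^1\times\mathbb S^{d-1}\to\mathbb R^d\setminus\{0\}.$$
By Lemma 1, its homotopy class is constant on each path component of $\{J_\lambda<M\lambda\}$. We call $\theta$ *twisted* if this class differs from that of $(s,\xi)\mapsto\xi$.

**Part 2: Twisted parameters have a penalty bounded below.** Lemma 1 gives $r=r(d,\sigma)>0$ such that $D(\theta,\theta^\circ)\le r$ implies $|\Phi_s^\theta(\xi)-\xi|<\frac12$ for all $s$ and all unit $\xi$. A linear homotopy then shows that $\theta$ is not twisted. By (2), twisted parameters satisfy $J_\lambda\ge\kappa\lambda$ with $\kappa=r^2/2$.

**Part 3: A twisted parameter of zero risk.** Let $R_\alpha$ be the rotation of angle $\alpha$ in the first two coordinates. The map $(\alpha,\xi)\mapsto R_\alpha\xi$ is not homotopic to $(\alpha,\xi)\mapsto\xi$. Indeed, its Hopf construction is an iterated suspension of the Hopf map, which is nonzero in $\pi_{d+1}(\mathbb S^d)$, while that of the projection is zero [Whi42]. It remains to realize one full turn with a bounded penalty.

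For the entropy, let $H=2\pi(e_2e_1^\top-e_1e_2^\top)$. In every layer take $(w,b)$ standard Gaussian and, conditionally, $u\sim\mathcal N(2Hw,I)$. By symmetry and Assumption 2,
$$F(x)=2H\,\mathbb E[w\,\sigma(w\cdot x+b)]=H\,\mathbb E[w\,(w\cdot x+b)]=Hx .$$
The flow is $R_{2\pi s}$ and the penalty is $2\|H\|_F^2$.

For weight decay, use the factorization
$$R_{\pi/2}=\begin{pmatrix}1&-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&-1\\0&1\end{pmatrix}.$$
By Assumption 2, each factor is a shear with two neurons. Repeating this four times gives $24$ neurons whose composition is the identity. Run each for time $\frac1{24}$ with its outer weight multiplied by $24$. At finite depth, run each for $k=\lfloor L/24\rfloor$ layers with the factor $L/k\le48$, and set the remaining layers to zero. All layers satisfy $|\theta_l|^2\le48^2+1$, so the parameter is admissible and its penalty is bounded by an absolute constant.

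During each factor, the flow applies maps $x\mapsto x+\varphi_t(e_i\cdot x)e_j$ with $i\ne j$, $\varphi_0=0$ and $\varphi_1=\pm\mathrm{id}$. Interpolating linearly between $\varphi_t$ and $t\varphi_1$ deforms the flow, through homeomorphisms, into a loop in $SL_2(\mathbb R)$. Along the first three factors the image of $e_1$ passes through $(1,0)$, $(1,1)$ and $(0,1)$, so it turns by $\pi/2$. Since $SL_2(\mathbb R)$ deformation retracts onto the rotations, the whole loop is homotopic to one full turn.

In both cases we have a twisted parameter of zero risk and penalty at most some $M_0$. Its path component $\mathcal V$ consists of twisted parameters, and Part 2 concludes. ∎

## 6 Conclusion

We determined the homotopy type of the sublevel sets of infinitely deep ResNets, for arbitrary distinct inputs and any convex loss. It depends on the loss and on the dimension of the residual stream, and not on the width. In dimension at least three, depth alone produces mode connectivity, and this remains true for finite networks with one neuron per layer. Increasing the width neither makes the set of solutions star-shaped nor removes the spurious valleys of the regularized risk.

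The results have the following limitations.

- The exact homotopy type is obtained at infinite depth. At finite depth, the obstructions are proved within $\Theta^{\rm inv}_{L,m}$, and paths through non-invertible layers may avoid them.
- Corollary 2 concerns all solutions, and its barrier is of order $1/N$. The conjectures of [Ent22, Son24] concern solutions found by stochastic gradient descent, which we address only in the planar example of Remark 1.
- The bound $B'$ in Theorem 3 comes from compactness. Its growth with $N$ remains to be quantified.
- Theorem 4 exhibits a valley but does not show that standard initializations enter it. Its empirical version uses a sample size exponential in $d$.
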